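# THE PRECISION OF LOSS-ONLY ADAPTATION CERTIFICATES: ISOMETRIC RESTRICTIONS AND A DOUBLE-LOGARITHMIC LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that full gradient descent and gradient descent restricted to a subspace have training losses within $\varepsilon$ of each other under every stable step-size schedule. We determine how far apart their parameters can be after a unit step budget. For smooth losses, the worst case is $\Theta(1/\log\log(1/\varepsilon))$. The upper bound is an explicit certificate that needs no convexity. The lower bound holds for strongly convex losses with condition number arbitrarily close to one. It comes from two subspaces that carry exactly isometric copies of one restricted loss, although only one of them tracks full training. Certifying an $N$-step run to tolerance $\tau$ from paired losses therefore takes $2^{\Theta(\min\{N,1/\tau\})}\log(1/\tau)$ bits of precision. Bounds on any fixed number of higher derivatives leave the modulus double-logarithmic. For convex quadratics it improves to $\varepsilon^{1/2+o(1)}$.

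## 1 Introduction

A restricted adaptation method is often judged by placing its loss curve beside that of full fine-tuning. The comparison is then repeated over many learning rates. If the curves always agree, it is natural to conclude that the restriction has removed nothing that matters. We ask how much of this conclusion can be justified.

Anonymous (2027) formulates the question as a certification problem. That work shows that omitted effects can cancel in a single terminal loss. It designs schedules that exclude the cancellation at the first two nonlinear orders, as the step budget tends to zero. Its finite certificate for a separate target uses another observation, which requires the omitted gradient at saved states. This leaves open what paired training losses can certify at a fixed budget, and at what cost.

We resolve both points. Paired losses can certify every tolerance, for any number of steps. But if they agree to within $\varepsilon$, the best possible guarantee on the parameters has order $1/\log\log(1/\varepsilon)$. For a long run, tolerance $\tau$ requires exponentially many bits in $1/\tau$. With noisy losses, it requires doubly exponentially many evaluations. No adaptive choice of schedules avoids these costs.

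The mechanism is a repeated square root. An omitted force of size $\theta$ changes the loss by about $\theta^2$. An earlier parameter error of size $\theta^2$ can therefore conceal it. The new error can then conceal a force of size $\sqrt\theta$. The difficulty is to make this concealment work for all schedules at once, within one well-conditioned loss. We achieve it through an exact isometry between two restricted problems.

## 2 Related work

Subspace training and low-rank adapters can approach the performance of full training (Li et al., 2018; Hu et al., 2022). Shuttleworth et al. (2025) find empirically that LoRA and full fine-tuning reach structurally different weights at matched performance. We study fixed linear subspaces, and we allow the losses to be matched under every stable schedule.

The closest work is Anonymous (2027), from which we take the model and the question. Its Theorem 1 relates responses of order $o(B^5)$ and $o(B^7)$ in the budget $B$ to containment of certain derivative directions. Its Proposition 3 encloses the training-loss gap of an unobserved schedule, up to a budget-dependent Taylor remainder. Its Proposition 1 bounds parameter error from measurements of the omitted gradient. Our certificate uses the same standard error propagation, but infers that gradient from paired losses. We know of no earlier matching bounds for this observation model.

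Recovering hidden states from outputs is the subject of observability theory (Hermann & Krener, 1977). Wang (2026) develops an exact equivalence of learning states based on their responses to future training, and notes that approximate matching needs a separate stability analysis. In our problem, exact and approximate matching behave very differently.

Several ingredients have precedents. Repeated squaring produces the exponents $2^{-n}$ in semidefinite error bounds (Sturm, 2000) and the large coefficients in sum-of-squares proofs (O'Donnell, 2017; Raghavendra & Weitz, 2017). Chains that activate coordinates in sequence are standard in optimization lower bounds (Nesterov, 2004; Carmon et al., 2020). Finite steps are known to break conservation laws of gradient flow (Kunin et al., 2021), and we use such a defect to measure step sizes. The new ingredient is an exact isometry that realizes repeated square roots for all schedules simultaneously.

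## 3 Background and the certification problem

Let $\mathcal F$ contain the losses $F:\mathbb R^d\to\mathbb R$, in all dimensions, with $1$-Lipschitz gradient and $\|\nabla F(0)\|\le1$. For $0\le\mu<1$ and $k\ge2$, let $\mathcal F_{\mu,k}$ contain the $C^\infty$ members of $\mathcal F$ that satisfy, everywhere,

$$\mu I\preceq D^2F\preceq I,\qquad \|D^jF\|\le1\quad(3\le j\le k).$$

Norms are Euclidean norms and the induced multilinear norms.

A *schedule* is a finite sequence $\eta=(\eta_0,\dots,\eta_{N-1})$ with entries in $(0,2]$. Its *budget* is $\sum_n\eta_n$. The equal schedule $(1/N,\dots,1/N)$ is denoted $\eta^{(N)}$. For a subspace $S$ with orthogonal projector $W$, the full and restricted runs are

$$u_0=\bar u_0=0,\qquad u_{n+1}=u_n-\eta_n\nabla F(u_n),\qquad \bar u_{n+1}=\bar u_n-\eta_nW\nabla F(\bar u_n).$$

Their response and their error are

$$\Delta_S(\eta)=F(\bar u_N)-F(u_N),\qquad E_S(\eta)=\|\bar u_N-u_N\|.$$

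The error is the largest bias over all $1$-Lipschitz evaluation targets. A linear target attains it.

A linear loss already shows one square root. Take $F(a,b)=-\sqrt{1-\theta^2}\,a-\theta b$ and retain the $a$ axis. Every schedule of budget one has $\Delta_S=\theta^2$ and $E_S=\theta$.

To measure the worst case over a class $\mathcal C\subseteq\mathcal F$, define

$$\omega_{\mathcal C}(\varepsilon)=\sup\Big\{E_S(\eta):\ F\in\mathcal C,\ S\text{ a subspace},\ \sup_{\eta'}|\Delta_S(\eta')|\le\varepsilon,\ \textstyle\sum_n\eta_n\le1\Big\}.$$

The observed schedules $\eta'$ may have any length and any budget. Only the run being certified has its budget restricted.

## 4 A finite certificate from paired losses

A short extra step reveals the squared gradient norm used by a run. Comparing these norms bounds the omitted force, provided that the two states are already known to be close.

**Theorem 1 (Loss-only certificate).** *Let $F\in\mathcal F$ and $0<\varepsilon\le1$. Let $\eta$ have $N$ steps and budget at most one. The following lists can be chosen independently of $F$ and $S$.*

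*(a) There is a list of fewer than $2N$ schedules such that $|\Delta_S|\le\varepsilon$ on the list implies*
$$E_S(\eta)\le64\,\varepsilon^{2^{-N-1}}.$$

*(b) For each integer $K\ge1$, there is a list of fewer than $4K$ schedules, each with fewer than $2K$ steps, such that $|\Delta_S|\le\varepsilon$ on the list implies*
$$E_S(\eta)\le18/K+64\,\varepsilon^{4^{-K}}.$$

The main estimate is

$$\|(I-W)\nabla F(\bar u_n)\|^2\le11\sqrt\varepsilon+6\|u_n-\bar u_n\|.\tag{1}$$

It loses one square root per step, which gives (a). Part (b) first merges short steps, so that the number of square roots is independent of $N$. Appendix A contains the proof. In particular, exact agreement of all responses forces the two runs to coincide.

This argument uses very few of the available schedules. The next section shows that the others cannot improve its order.

## 5 Isometric restrictions and concealed errors

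**Theorem 2 (Isometric restrictions).** *Fix $0\le\mu<1$ and $k\ge2$, and put $p=1+(k-2)(5k+2)$. There are constants $c,C,K_0>0$ with the following property. For every integer $K\ge K_0$ and every $0<\varepsilon\le1$, there are a loss $F\in\mathcal F_{\mu,k}$ in dimension at most $CK^2$, subspaces $S,\widetilde S$, and a linear isometry $J$ from $S$ onto $\widetilde S$ such that:*

1. *$F(Jy)=F(y)$ for every $y\in S$;*
2. *for every schedule, $E_S(\eta)\le\varepsilon$ and $|\Delta_S(\eta)|=|\Delta_{\widetilde S}(\eta)|\le\varepsilon$;*
3. *for every $N\ge CK$,*
$$E_{\widetilde S}(\eta^{(N)})\ge cK^{-p}\varepsilon^{2^{-K}}.$$

For $k=2$ and $\varepsilon=2^{-2^K}$, one subspace has error at most $2^{-2^K}$. The other has error at least $c/(2K)$.

Property 1 says that the two restricted problems differ only by a change of orthonormal coordinates. Every optimizer that commutes with isometries produces the same losses on both. This includes normalized descent, momentum, line search and Newton's method. Even exact knowledge of $F$, together with the whole restricted loss up to isometry, does not reveal which subspace is in use.

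The construction is built from six-dimensional *cells* with coordinates $(s,b,w,s',b',w')$. The subspace $S$ retains the unprimed coordinates. We regard each coordinate as a linear function on the cell.

**Lemma 1 (One cell).** *Let $0<\theta\le1/2$, $m=\sqrt{1-\theta^2}$ and $\nu=\sqrt{1-\theta^4}$. There is a linear isometry $J$ from the unprimed subspace into the cell with $w\circ J=mw$ and $w'\circ J=\theta w$. There are also a quadratic form $\mathcal B=w(s+b)+\xi w'b'$, a linear form $L$ in $(s',b')$, and linear forms $T_1,T_\nu$ in $(b,s')$ such that*

$$\mathcal B\circ J=w(s+b),\qquad (s+L)\circ J=s,\qquad(\rho s+\theta^2T_\rho)\circ J=s\quad(\rho=1,\nu).\tag{2}$$

*For an absolute constant $C$, we have $|\xi|\le C$, $\|T_\rho\|\le C$ and $\|L\|\le C\theta$.*

*Proof.* Since $1<1/(m\nu)<\sqrt2$, there is $\varphi\in(0,\pi/4)$ with $m\nu(\cos\varphi+\sin\varphi)=1$. Squaring gives $\sin2\varphi=(m\nu)^{-2}-1\le16\theta^2/9$. Hence $\varphi\le2\theta^2$. Define

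$$J(s,b,w)=(\nu s\cos\varphi-mb\sin\varphi,\ \ \nu s\sin\varphi+mb\cos\varphi,\ \ mw,\ \ \theta^2s,\ \ \theta b,\ \ \theta w).$$

This map preserves the norm. Set

$$\xi=\frac{1-m^2(\cos\varphi-\sin\varphi)}{\theta^2},\qquad L=\frac{1-\nu\cos\varphi}{\theta^2}\,s'+\frac{m\sin\varphi}{\theta}\,b',$$

$$T_\rho=\frac{\rho\tan\varphi}{\theta^2}\,b+\frac{1-\rho\nu/\cos\varphi}{\theta^4}\,s'.$$

Substitution gives (2). The bounds follow from $1-m^2=\theta^2$, $\varphi=O(\theta^2)$, $1-\nu=O(\theta^4)$ and $1-\cos\varphi=O(\theta^4)$. $\square$

Now let $Q,Q'$ be the coordinates $w,w'$ of a preceding cell whose parameter is $\theta^2$. Then $Q\circ J=\nu Q$ and $Q'\circ J=\theta^2Q$. By (2),

$$(Qs+Q'T_\nu)\circ J=Qs.\tag{3}$$

Thus a coupling with bounded coefficients joins a cell tilted by $\theta^2$ to a cell tilted by $\theta$, and it preserves the isometry exactly.

We switch on the coupling (3) first, so that $Q$ drives $s$. We then switch on $\mathcal B$, so that $s$ drives $w$. On $S$, the omitted force of (3) is proportional to $b$. But $b$ stays zero until $\mathcal B$ is switched on. The run in $S$ therefore feels no omitted force from this cell. Its isometric copy in $\widetilde S$ acquires the displacement $\theta w$.

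Two further devices give the sharp rate. First, a large step can skip a cell. We place every level of the chain in each of $3K$ time slots, so the chain completes whenever $\sum\eta_n^2\le c/K$. Second, the amplitude of $w$ decays to $e^{-O(K\log K)}$ along the chain. We restore it with $O(\log K)$ further cells. These are switched on only when a step-size counter guarantees that the chain has completed. The switch has width of order $1/K$, and this width sets the final displacement. Appendix B gives the full proof.

## 6 The sharp modulus and the cost of precision

An *auditor* knows $S$ and the loss class. It may choose finitely many schedules adaptively and request either terminal loss for each. It is *valid* for $(N,\tau)$ if it meets two requirements:

- It accepts whenever the full and restricted runs coincide under every schedule.
- It does not accept when $E_S(\eta^{(N)})>\tau$.

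The first requirement asks only that a perfect restriction be recognized. Let $\mathsf b(N,\tau)$ be the infimum of $\log_2(1/\varepsilon)$ over those $\varepsilon$ for which some auditor is valid under arbitrary report errors of size at most $\varepsilon$.

**Theorem 3 (Double-logarithmic law).** *Fix $0\le\mu<1$ and a class $\mathcal C$ with $\mathcal F_{\mu,2}\subseteq\mathcal C\subseteq\mathcal F$. The constants below depend only on $\mu$.*

*(a) For all sufficiently small $\varepsilon$,*
$$\frac{c}{\log\log(1/\varepsilon)}\le\omega_{\mathcal C}(\varepsilon)\le\frac{C}{\log\log(1/\varepsilon)}.$$

*(b) If $M=\min\{N,1/\tau\}$ is sufficiently large, then*
$$2^{cM}\log(1/\tau)\le\mathsf b(N,\tau)\le2^{CM}\log(1/\tau).$$
*The upper bound uses $O(M)$ reports.*

*(c) Suppose instead that reports have independent standard Gaussian errors, and that each requirement must hold with probability at least $2/3$. The logarithm of the least sufficient number of reports obeys the bounds in (b).*

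Appendix C derives these statements from Theorems 1 and 2. The same argument gives

$$c_{\mu,k}\,(\log\log(1/\varepsilon))^{-p}\le\omega_{\mathcal F_{\mu,k}}(\varepsilon)\le C(\log\log(1/\varepsilon))^{-1}.\tag{4}$$

Bounds on third, fourth or finitely many further derivatives can therefore change only the power of the double logarithm.

The theorem separates the two observations of Anonymous (2027). A checkpoint report in that work is the loss decrease after a step along the omitted gradient $r$. For a unit step, this decrease is at least $\|r\|^2/2$. If all $N$ decreases are at most $\varepsilon$, error propagation gives $E_S\le3\sqrt{2\varepsilon}$. Checkpoint reports thus need only $2\log_2(1/\tau)+O(1)$ bits. For $N\ge1/\tau$, paired losses need $2^{\Theta(1/\tau)}$ bits.

## 7 Quadratic losses

The cells are switched on and off, so the construction needs a Hessian that changes along the run. With a constant Hessian, only the first square root remains.

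**Theorem 4 (Quadratic modulus).** *Let $\mathcal Q$ be the class of convex quadratics in $\mathcal F$. Then $\omega_{\mathcal Q}(\varepsilon)=\varepsilon^{1/2+o(1)}$ as $\varepsilon\downarrow0$. The upper bound uses only constant-step observations of budget at most one.*

For a quadratic, the Laplace transform of the gradient-flow loss gap is a positive multiple of a squared Galerkin error. Analytic continuation transfers this positivity to every target schedule. Appendix D gives the details. Matching loss curves are therefore strong evidence for a linearized model with squared loss. By Theorem 3, this conclusion does not extend to losses whose Hessians merely lie in an arbitrarily narrow positive interval.

## 8 Conclusion and Future Directions

Paired losses determine whether a restriction is exact, but their stability is only double-logarithmic. Good conditioning, additional schedules and finitely many derivative bounds do not remove the double logarithm. Measuring the omitted gradient does.

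The lower bound is a worst-case statement about a finite budget. It uses a designed loss in dimension $O(\tau^{-2})$, and its constants are not optimized. We have not determined the modulus in fixed dimension, or for uniformly analytic classes such as logistic regression with bounded features. The best exponent in (4) is open for $k\ge3$. Bilinear adapters and coordinate-dependent optimizers such as Adam need a separate analysis.

## REFERENCES

Anonymous. Finite-step adaptation decisions: Loss responses and retained directions. Submission to the *International Conference on Learning Representations*, 2027.

Yair Carmon, John C. Duchi, Oliver Hinder, and Aaron Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

Laurent Demanet and Alex Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19:297–331, 2019.

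Robert Hermann and Arthur J. Krener. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control*, 22(5):728–740, 1977.

Edward J. Hu et al. LoRA: Low-rank adaptation of large language models. In *International Conference on Learning Representations*, 2022.

Daniel Kunin, Javier Sagastuy-Brena, Surya Ganguli, Daniel L. K. Yamins, and Hidenori Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. In *International Conference on Learning Representations*, 2021.

Chunyuan Li, Heerad Farkhoor, Rosanne Liu, and Jason Yosinski. Measuring the intrinsic dimension of objective landscapes. In *International Conference on Learning Representations*, 2018.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Ryan O'Donnell. SOS is not obviously automatizable, even approximately. In *Innovations in Theoretical Computer Science*, 2017.

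Prasad Raghavendra and Benjamin Weitz. On the bit complexity of sum-of-squares proofs. arXiv:1702.05139, 2017.

Reece Shuttleworth, Jacob Andreas, Antonio Torralba, and Pratyusha Sharma. LoRA vs full fine-tuning: An illusion of equivalence. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2410.21228.

Jos F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

Qinyou Wang. Fiber fingerprints of hidden learning-state dynamics. arXiv:2608.15976, 2026.

## APPENDIX

Appendix A proves the certificate. Appendix B constructs the isometric restrictions. Appendix C derives the sharp costs, and Appendix D treats quadratics.

## A THE LOSS-ONLY CERTIFICATE

### A.1 Probing each prefix

Along either run, a step multiplies $\|\nabla F\|$ by at most $1+\eta_n$. For budget at most one, all gradient norms are therefore below $3$. All states have norm at most $\prod_n(1+\eta_n)-1<2$. Thus $e_n=\|u_n-\bar u_n\|\le4$.

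Put $\sigma=\sqrt\varepsilon$. For $0\le n<N$, list the prefix $\eta_{<n}$ and its extension $(\eta_{<n},\sigma)$. The empty prefix has zero response and is omitted. Taylor's inequality for the two extra steps gives

$$\Big|\Delta_S(\eta_{<n},\sigma)-\Delta_S(\eta_{<n})-\sigma\big(\|\nabla F(u_n)\|^2-\|W\nabla F(\bar u_n)\|^2\big)\Big|\le9\sigma^2.$$

The two squared norms hence differ by at most $2\varepsilon/\sigma+9\sigma=11\sqrt\varepsilon$. Also $\|\nabla F(\bar u_n)\|^2-\|\nabla F(u_n)\|^2\le6e_n$. Adding these estimates proves (1).

Subtracting the updates and using $e_n\le4$ yields

$$e_{n+1}\le(1+\eta_n)e_n+\eta_n\|(I-W)\nabla F(\bar u_n)\|\le4\sqrt{e_n}+\sqrt{11\sqrt\varepsilon+6e_n}.$$

Let $x_n=\varepsilon^{2^{-n-1}}\ge\sqrt\varepsilon$. If $e_n\le64x_n$, then $e_{n+1}\le(32+\sqrt{395})\sqrt{x_n}\le64x_{n+1}$. Since $e_0=0$, this proves Theorem 1(a).

### A.2 Merging short steps

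Partition $\eta$ into consecutive blocks. Start each block with the next unused step, and append steps while its total stays at most $1/K$. Two consecutive blocks have total greater than $1/K$, so there are at most $2K-1$ blocks. Let $\widehat\eta$ be the schedule of block totals.

A block containing several steps has total $B\le1/K$. In either run, its states stay within $3B$ of its first state. Its endpoint therefore differs from a single step of size $B$, taken from that state, by at most $3B^2\le3B/K$. A one-step block creates no discrepancy.

The merged update is $(1+B)$-Lipschitz, and the product of these constants is below $3$. Each run thus changes by at most $9/K$, so $E_S(\eta)\le E_S(\widehat\eta)+18/K$. Applying part (a) to $\widehat\eta$ proves part (b). $\square$

## B CONSTRUCTION OF THE ISOMETRIC RESTRICTIONS

Throughout, $c,C>0$ depend only on $\mu$ and $k$, and $K\ge5$. Set

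$$c_0=\frac{1-\mu}6,\qquad\kappa=\mu+2c_0,\qquad\kappa'=\mu+4c_0,\qquad t_*=\frac{c_0}2,\qquad h=\frac{c_1}K,\qquad\lambda=c_2h^{k-2}.$$

The constants $c_1,c_2\in(0,1)$ will be small. The generic constants in Sections B.1–B.5 do not depend on them.

### B.1 The loss

**Clock and counter.** Write the parameter as $x=(a_1,a_2,h\zeta)$, where $\zeta$ collects all cell coordinates. Runs start at $x_0=(1/2,1/2,0)$. We translate this point to zero at the end. Define

$$t=1-2a_1,\qquad r=\frac{2a_2}{(2a_1)^{\kappa'/\kappa}},\qquad Z=t+\frac{1-r}h.$$

The last two functions are used only for $0\le t\le t_*$. The clock $t$ will measure progress. The counter $Z$ will measure squared step sizes.

**Slots.** Divide $[0,t_*/2]$ into $3K$ *chain slots* of length $\ell=t_*/(6K)$. Put $R=\lceil2\log_2K\rceil$. Starting at $t_*/2$, place consecutive *recovery slots* $I_R,I_{R-1},\dots,I_1$, in this order. The length of $I_j$ is $\ell_j=t_*/(4j^2)$, so all slots end before $t_*$.

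Fix a smooth function $0\le\alpha\le1$ with compact support in $(0,1/2)$ that equals one on $[1/8,3/8]$. For a slot $I$ of length $\ell_I$, put

$$\alpha_I(t)=\alpha\Big(\frac{t-\min I}{\ell_I}\Big),\quad\beta_I(t)=\alpha_I(t-\ell_I/2),\quad\gamma_I=\lambda\ell_I^{k+2},\quad g_I=\Big(\frac{c_0\gamma_I\ell_I}2\Big)^2.$$

Write $g$ for the common value of $g_I$ on chain slots.

**Chain cells.** Each chain slot carries $K+1$ cells, of levels $i=0,\dots,K$. Their parameters are

$$\theta_i=\delta^{2^{-i}},\qquad\delta=2^{-2^K}\varepsilon.$$

Thus $\theta_{i-1}=\theta_i^2$ and $\theta_i\le\theta_K=\varepsilon^{2^{-K}}/2$. Let $Q_i$ and $Q_i'$ be the averages of $w$ and $w'$ over the $3K$ cells of level $i$. Using its own coordinates and its own forms from Lemma 1, give each cell the input

$$\mathcal A=s+L\quad(i=0),\qquad\mathcal A=Q_{i-1}s+Q_{i-1}'T_\nu\quad(i\ge1).\tag{5}$$

**Recovery cells.** The slot $I_j$ carries one cell, with parameter $\vartheta_j$. Denote its coordinates $w,w'$ by $Y_j,Y_j'$. Set

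$$Y_{R+1}=Q_K,\qquad Y'_{R+1}=Q_K',\qquad\vartheta_{R+1}=\theta_K,\qquad v_{R+1}=\Big(\frac g{3K}\Big)^{K+1},$$

$$v_j=g_{I_j},\qquad\vartheta_j=\vartheta_{j+1}^{1/2}\,v_{j+1}^k\qquad(1\le j\le R).\tag{6}$$

All $v_j$ and $\vartheta_j$ lie in $(0,1/2]$.

Let $z_j=1+\ell_1+\dots+\ell_j\in[1,2]$, with $z_0=1$. Choose smooth switches $0\le\Gamma_j\le1$ that equal one for $Z\le z_{j-1}$ and zero for $Z\ge z_j$. Take them to be rescalings of one function, so that $|\Gamma_j^{(i)}|\le C\ell_j^{-i}$ for $i\le k$. Fix also a smooth function $\iota$ with $\iota(X)=0$ for $X\le0$ and $\iota(X)=1/X$ for $X\ge1/2$. With $X=Y_{j+1}/v_{j+1}$, the input of recovery cell $j$ is

$$\mathcal A=\Gamma_j(Z)\Big\{s+\big(1-X\iota(X)\big)L+\sqrt{1-\vartheta_{j+1}^2}\;v_{j+1}^{2k-1}\,Y_{j+1}'\,\iota(X)\,T_1\Big\}.\tag{7}$$

**Assembly.** Let $\chi$ be smooth, equal to one on $(-\infty,1]$ and zero on $[4,\infty)$. With $I$ denoting the slot of a cell, define

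$$G=\chi(\|\zeta\|^2)\sum_{\text{cells}}\gamma_I\big(\alpha_I(t)\mathcal A+\beta_I(t)\mathcal B\big),\qquad F(x)=\frac\kappa2\|x\|^2+\frac{\kappa'-\kappa}2a_2^2-h^2G.\tag{8}$$

The function $G$ vanishes unless $t$ lies in a compact subset of $(0,t_*)$. It therefore extends smoothly by zero to the whole space. The dimension is $2+6(3K(K+1)+R)$.

Let $S$ be the subspace on which all primed coordinates vanish. Let $J$ fix $a_1,a_2$ and act on each cell as in Lemma 1. Put $\widetilde S=JS$. Since $x_0\in S$ and $Jx_0=x_0$, translating $x_0$ to zero changes neither the subspaces nor $J$.

### B.2 Regularity and the isometry

On $\|\zeta\|\le2$, the forms $\mathcal B$ and the inputs (5) have $C^k$ norm at most $C$. So does the expression in braces in (7). Indeed, the functions $\iota(X)$ and $X\iota(X)$ have $C^k$ norm at most $Cv_{j+1}^{-k}$ in $\zeta$. Their coefficients satisfy $\|L\|\le C\vartheta_j\le Cv_{j+1}^k$ and $v_{j+1}^{2k-1}\le v_{j+1}^k$. Viewing $t,Z,\zeta$ as independent variables, we obtain

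$$\|G\|_{C^k}\le C\sum_{\text{cells}}\gamma_I\ell_I^{-k}=C\lambda\sum_{\text{cells}}\ell_I^2\le C\lambda.\tag{9}$$

Derivatives of $G$ involving $Z$ vanish unless $0\le t\le t_*$ and $1\le Z\le2$. On that set $|1-r|\le2$, so $(a_1,a_2)$ lies in a fixed compact subset of $\{a_1>0\}$. The derivatives of $Z$ of orders $1,\dots,k$ are at most $C/h$ there. The chain rule now gives the global bounds

$$\|D_x^j(h^2G)\|\le C\lambda h^{2-j}\qquad(1\le j\le k).\tag{10}$$

For small $c_2$, it follows that $(\mu+c_0)I\preceq D^2F\preceq(1-c_0)I$ and $\|D^jF\|\le1$ for $3\le j\le k$. Also $\nabla F(x_0)=(\kappa/2,\kappa'/2,0)$. The translated loss thus belongs to $\mathcal F_{\mu,k}$. Moreover,

$$\|I-\sigma D^2F\|\le1-c_0\sigma,\qquad|1-\kappa\sigma|\le1-c_0\sigma\qquad(0<\sigma\le2).\tag{11}$$

On $S$, every cell has

$$\mathcal B=w(s+b),\qquad\mathcal A=qs,\tag{12}$$

where the *source* $q$ is $1$, $Q_{i-1}$ or $\Gamma_j(Z)$, according to the type of the cell. We claim that $\mathcal A\circ J=qs$ as well. For chain cells this follows from (2) and (3). For a recovery cell, the relation $\sqrt{1-\vartheta_{j+1}^2}\,Y'_{j+1}=\vartheta_{j+1}Y_{j+1}$ holds on $\widetilde S$. By (6), the expression in braces in (7) equals

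$$\big(1-X\iota(X)\big)(s+L)+X\iota(X)\,(s+\vartheta_j^2T_1)$$

on $\widetilde S$. Its composition with $J$ is $s$, by (2). This proves the claim.

The forms $\mathcal B$, the two clock coordinates and the norm are also preserved by $J$. Hence $F\circ J=F$ on $S$, which is property 1. In particular, the run in $\widetilde S$ is the image under $J$ of the run in $S$, and $\Delta_{\widetilde S}=\Delta_S$.

### B.3 The clock and the counter

In the rest of this appendix, indexed quantities refer to the run in $S$ under an arbitrary schedule. Its unprimed cell coordinates obey

$$\zeta_{n+1}=(1-\kappa\eta_n)\zeta_n+\eta_n\nabla_\zeta(G|_S).\tag{13}$$

By (9) and (11), $\|\zeta_n\|\le C\lambda/c_0<1$ for small $c_2$. The cutoff is therefore identically one near every iterate.

Call an index $n$ *early* if $t_n<t_*$. Put $\Sigma_n=\sum_{i<n}\eta_i^2$.

**Lemma 2 (Monotone clock and counter).** *For small $c_2$, the early indices form an initial segment. For early $n$,*

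$$\frac\kappa2\eta_n\le t_{n+1}-t_n\le\eta_n,\qquad\sum_{i<n}\eta_i\le\frac12,\qquad\frac{c\,\Sigma_n}h\le Z_n\le\frac12+\frac{C\,\Sigma_n}h.$$

*The sequence $Z_n$ is nondecreasing on the early indices.*

*Proof.* We have $t_0=Z_0=0$. While $0\le t_n<t_*\le1/12$, equation (10) gives

$$\frac{t_{n+1}-t_n}{\eta_n}=\kappa(1-t_n)+O(\lambda h)\in\Big[\frac\kappa2,\frac{1+\kappa}2\Big].$$

The first non-early value of $t$ is thus at most $t_*+1+\kappa\le2-t_*$. For $t\in[t_*,2-t_*]$, the gradient of $G$ vanishes and each step multiplies $1-t$ by $1-\kappa\eta_n\in(-1,1)$. The clock never leaves this interval, so the early indices form an initial segment. For early $n$, we get $\sum_{i<n}\eta_i\le2t_*/\kappa\le1/2$.

At early indices, $2a_1\in[11/12,1]$ and $2a_2=\prod_{i<n}(1-\kappa'\eta_i)+O(\lambda h)\in[1/4,2]$. Since $1<\kappa'/\kappa\le2$, we have $r_n\in[1/4,3]$. If $n+1$ is early, then $\eta_n\le1/2$ and

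$$r_{n+1}=r_n\psi(\eta_n)+O(\lambda h\eta_n),\qquad\psi(\sigma)=\frac{1-\kappa'\sigma}{(1-\kappa\sigma)^{\kappa'/\kappa}}.$$

The expansion

$$-\log\psi(\sigma)=\kappa'\sum_{j\ge2}\frac{(\kappa')^{j-1}-\kappa^{j-1}}j\,\sigma^j$$

shows that $c\sigma^2\le1-\psi(\sigma)\le C\sigma^2$ on $[0,1/2]$. Now

$$Z_{n+1}-Z_n=\big[t_{n+1}-t_n+O(\lambda\eta_n)\big]+\frac{r_n(1-\psi(\eta_n))}h.$$

For small $c_2$, the bracket lies between zero and $2(t_{n+1}-t_n)$. This proves monotonicity. Summation gives the bounds on $Z_n$. $\square$

The order of the two windows in a slot has an exact consequence. For every cell in a slot $I$ and every $n$,

$$\alpha_I(t_n)\,b_n=0.\tag{14}$$

Indeed, by (12), the only force on $b$ in (13) is $\gamma_I\beta_I(t)w$. If $\alpha_I(t_n)>0$, then $n$ is early and $t_i\le t_n$ for all $i\le n$. Thus $\beta_I(t_i)=0$ for these indices, and $b$ has remained zero.

### B.4 Amplitudes along the chain

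**Lemma 3 (Guaranteed amplitudes).** *There is $c_3>0$, depending only on $\mu$, with the following property. Suppose that $\sum_{i<n}\eta_i\le1$ and $\Sigma_n\le c_3/K$.*

*(a) If $t_n\ge t_*/2$, then $Y_{R+1}\ge v_{R+1}$ at index $n$.*

*(b) Let $1\le j\le R$. If $t_n\ge\max I_j$ and $Z_i\le z_{j-1}$ for all early $i\le n$, then $Y_j\ge v_j$ at index $n$.*

*Proof.* Before index $n$, the factors $1-\kappa\eta_i$ are positive. Any product of them over distinct indices is at least $1-\kappa=4c_0$. By (12), the force in (13) is coordinatewise nonnegative when $\zeta\ge0$. Hence $\zeta_i\ge0$ for $i\le n$, and every cell satisfies

$$s_{i+1}\ge(1-\kappa\eta_i)s_i+\eta_i\gamma_I\alpha_I(t_i)q_i,\qquad w_{i+1}\ge(1-\kappa\eta_i)w_i+\eta_i\gamma_I\beta_I(t_i)s_i.\tag{15}$$

Call a slot $I$ *resolved* if $t_n\ge\max I$ and $\eta_i\le\ell_I/8$ for every early $i<n$ such that $[t_i,t_{i+1}]$ meets $I$. Each of $\alpha_I$ and $\beta_I$ equals one on an interval of length $\ell_I/4$. In a resolved slot, the run enters each interval within $\ell_I/8$ of its left end. Since $t_{i+1}-t_i\le\eta_i$, the steps starting in that interval have total size at least $\ell_I/8$.

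Suppose that a cell in a resolved slot has source at least $\underline q$ at all iterates in the slot. After the first interval, (15) gives $s\ge c_0\gamma_I\ell_I\underline q/2$ up to index $n$. The second interval then gives

$$w_i\ge g_I\,\underline q\qquad\text{whenever }i\le n\text{ and }t_i\ge\max I.\tag{16}$$

For (a), an early step with $\eta_i>\ell/8$ meets at most $\eta_i/\ell+2\le136\eta_i^2/\ell^2$ chain slots. The number of unresolved chain slots is thus at most $136\Sigma_n/\ell^2$. This is at most $K$ for small $c_3$. Choose $K+1$ resolved chain slots, and number them $0,\dots,K$ in increasing order. Apply (16) to the level-$i$ cell of slot $i$. By induction, $Q_i\ge(g/(3K))^{i+1}$ from the end of that slot up to index $n$. The case $i=K$ is (a).

For (b), the ratio $R^4/K$ is bounded. For small $c_3$, every step therefore satisfies $\eta_i\le\sqrt{c_3/K}\le\ell_R/8$. The slot $I_j$ is resolved, and its source $\Gamma_j(Z)$ equals one. Now (16) gives (b). $\square$

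Using Lemma 2, fix $c_1$ so small that, for early $n$,

$$Z_n\le2\implies\Sigma_n\le c_3/K.\tag{17}$$

### B.5 The first subspace tracks full training

We compute the primed partial derivatives of $G$ at an iterate of the run in $S$. All primed coordinates vanish there.

- The forms $\mathcal B$ contribute nothing, since their primed part is $\xi w'b'$.
- A chain input of positive level contributes a multiple of $\alpha_I(t_n)T_\nu$. On $S$, the form $T_\nu$ is a multiple of $b$. This contribution vanishes by (14).
- The last term of a recovery input (7) vanishes in the same way.
- The middle term of (7) can contribute only if $\alpha_{I_j}(t_n)\Gamma_j(Z_n)>0$. Then $n$ is early, and $Z_i\le Z_n<z_j\le2$ for all $i\le n$. The clock has also passed every slot preceding $I_j$. By (17), Lemma 3 applies, through part (a) if $j=R$ and through part (b) with index $j+1$ otherwise. It gives $Y_{j+1}\ge v_{j+1}$. Hence $X\ge1$ and $1-X\iota(X)=0$, so this contribution also vanishes.
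- The level-zero inputs contribute $\gamma_I\alpha_I(t_n)\nabla L$. At most one is active, and its norm is at most $C\lambda\delta$.

For small $c_2$, the omitted gradient of $F$ therefore has norm at most $\delta$ at every iterate, under every schedule. By (11), the distance $e_n$ to the full run satisfies

$$e_{n+1}\le(1-c_0\eta_n)e_n+\eta_n\delta,\qquad\text{so}\qquad E_S\le\delta/c_0.\tag{18}$$

Equation (11) also shows that the gradient norm does not increase along the full run. Thus $|\Delta_S|\le E_S+E_S^2/2$. For large $K$ we have $\delta/c_0\le\varepsilon/2$, and property 2 follows.

### B.6 The second subspace does not

The constants $c_1,c_2$ are now fixed. Use the schedule $\eta^{(N)}$ with $N\ge CK$ and $C$ large. Then $\Sigma_N=1/N\le c_3/K$, and Lemma 2 gives $Z_i\le1=z_0$ at all early indices. The index $N$ is not early, because the budget exceeds $1/2$. Lemma 3(b) therefore gives $Y_1\ge v_1$ at the end of the run in $S$.

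The function $hY_1'$ is one coordinate of $x$. It is zero on $S$. At the end of the run in $\widetilde S$, it is at least $h\vartheta_1v_1$. By (18),

$$E_{\widetilde S}(\eta^{(N)})\ge h\vartheta_1v_1-\delta/c_0.\tag{19}$$

Unrolling (6) gives

$$\log\frac1{\vartheta_1}=2^{-R}\log\frac1{\theta_K}+k\sum_{j=1}^R2^{1-j}\log\frac1{v_{j+1}}.$$

The definitions of the amplitudes imply

$$\log\frac1{v_j}\le2\log\frac1\lambda+C\log(2j)\quad(j\le R),\qquad\log\frac1{v_{R+1}}\le(K+1)\Big(2\log\frac1\lambda+C\log K\Big).$$

The terms with $j<R$ contribute at most $4k\log(1/\lambda)+C$. Since $2^{-R}\le K^{-2}$ and $K\ge5$, the term $j=R$ contributes at most $k\log(1/\lambda)+C$. Hence $\vartheta_1\ge c\lambda^{5k}\theta_K$. Also $v_1\ge c\lambda^2$, so

$$h\vartheta_1v_1\ge c\,h\lambda^{5k+2}\theta_K\ge cK^{-p}\theta_K.$$

Finally, $\delta=\theta_K^{2^K}\le2^{1-2^K}\theta_K$. For $K\ge K_0$, the second term of (19) is at most half of the first. Since $\theta_K=\varepsilon^{2^{-K}}/2$, property 3 follows. This completes the proof of Theorem 2. $\square$

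## C THE MODULUS AND THE OBSERVATION COSTS

### C.1 The modulus

Put $\Lambda=\log_2(1/\varepsilon)$. Apply Theorem 1(b) with $K=\lfloor\frac14\log_2\Lambda\rfloor$. Then $\varepsilon^{4^{-K}}\le2^{-\sqrt\Lambda}$, so $E_S\le C/\log\Lambda$.

For the lower bound, apply Theorem 2 with $K=\lceil\log_2\Lambda\rceil$. Then $\varepsilon^{2^{-K}}\ge1/2$. The subspace $\widetilde S$ has all responses bounded by $\varepsilon$, and its error is at least $cK^{-p}/2$. This proves (4). Since $p=1$ for $k=2$, it also proves Theorem 3(a).

### C.2 Sufficient precision

Use a list from Theorem 1 with $4\varepsilon$ in place of $\varepsilon$. Accept exactly when every reported gap has absolute value at most $2\varepsilon$. A perfect restriction is accepted. Acceptance implies that all true gaps on the list are at most $4\varepsilon$.

If $N\le1/\tau$, use part (a). It suffices that $\log_2(1/\varepsilon)\ge2+2^{N+1}\log_2(64/\tau)$. Otherwise use part (b) with $K=\lceil36/\tau\rceil$. It then suffices that $\log_2(1/\varepsilon)\ge2+4^K\log_2(128/\tau)$. Both lists have $O(M)$ members. This proves the upper bound in Theorem 3(b).

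With Gaussian errors, average $O(\varepsilon^{-2}\log M)$ reports of each required loss. All averages are within $\varepsilon$ with probability at least $2/3$. This proves the upper bound in (c).

### C.3 Necessary precision

Let $c,C$ be the constants of Theorem 2 for $k=2$. Choose $K=\lfloor c'M\rfloor$, with $c'$ small enough that $N\ge CK$ and $2K\tau/c\le1/2$. Apply that theorem with

$$\varepsilon_0=(2K\tau/c)^{2^K}.$$

It gives $E_{\widetilde S}(\eta^{(N)})\ge2\tau$. Let $\widetilde W$ be the projector onto $\widetilde S$, and define

$$F_0(x)=F(\widetilde Wx)+\tfrac12\|(I-\widetilde W)x\|^2.$$

This loss belongs to $\mathcal F_{\mu,2}$. Its full run and its run in $\widetilde S$ both equal the run of $F$ in $\widetilde S$. Thus $\widetilde S$ is a perfect restriction for $F_0$. Every terminal loss for $(F_0,\widetilde S)$ is within $\varepsilon_0$ of the corresponding loss for $(F,\widetilde S)$.

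If $\varepsilon\ge\varepsilon_0$, the exact reports for $F_0$ are also admissible reports for $F$. A valid auditor would have to accept the first instance and not the second, on the same transcript. Hence $\mathsf b(N,\tau)\ge\log_2(1/\varepsilon_0)$.

Put $A=\log_2(c/(2K\tau))\ge1$. For large $K$, we have $\log_2(1/\tau)=A+\log_2(2K/c)\le2^{K/2}A$. Therefore

$$\log_2(1/\varepsilon_0)=2^KA\ge2^{K/2}\log_2(1/\tau).$$

This proves the lower bound in (b).

For $n$ adaptively chosen Gaussian reports, the chain rule bounds the relative entropy of the two transcripts by $n\varepsilon_0^2/2$. Validity requires total variation distance at least $1/3$. Pinsker's inequality then gives $n\ge4/(9\varepsilon_0^2)$. This proves the lower bound in (c). $\square$

## D THE QUADRATIC MODULUS

### D.1 Continuation of a small function

We use a standard extrapolation estimate; see Demanet & Townsend (2019) for sharper results of this type. Let $T\ge1$ and $\rho\ge7T$. Let $\Phi$ be a $\mathbb C^d$-valued function that is holomorphic near the disc $|z|\le\rho$ and has norm at most $A$ on it. If $\|\Phi\|\le\varepsilon<1$ on $[0,1]$, then

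$$\sup_{|z|\le T}\|\Phi(z)\|\le7T(1+4A)\,\varepsilon^{1-\log(7T)/\log\rho}.\tag{20}$$

To see this, truncate the Taylor series before degree $n$. The remainder is at most $2A(|z|/\rho)^n$ for $|z|\le\rho/2$. Bernstein's growth inequality bounds a polynomial of degree at most $n$ at $z$ by $|y+\sqrt{y^2-1}|^n$ times its maximum on $[0,1]$. Here $y=2z-1$, and the branch has modulus at least one. For $|z|\le T$ this factor is at most $(7T)^n$. The inequality extends to vector polynomials by pairing with unit vectors. Thus $\|\Phi(z)\|\le(7T)^n(\varepsilon+4A\rho^{-n})$. Taking $n=\lceil\log(1/\varepsilon)/\log\rho\rceil$ proves (20).

### D.2 Proof of Theorem 4

Write $F(x)=\frac12\langle x,Hx\rangle-\langle f,x\rangle$, with $0\preceq H\preceq I$ and $\|f\|\le1$. Put $\bar H=WHW$ and $\bar f=Wf$. As the step size tends to zero, the constant-step response at budget $t$ converges to

$$D(t)=\int_0^t\big(\langle f,e^{-2sH}f\rangle-\langle\bar f,e^{-2s\bar H}\bar f\rangle\big)\,ds.$$

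Thus $|D|\le\varepsilon$ on $[0,1]$. This function is entire, with $|D(z)|\le2|z|e^{2|z|}$. It also satisfies $|D(t)|\le t$ for $t\ge0$. Fix $T\ge2$. Applying (20) with $\rho=(7T)^T$ gives $|D|\le C_T\varepsilon^{1-1/T}$ on $[0,T]$.

Define $\Psi(\sigma)=(\sigma+H)^{-1}f-(\sigma+\bar H)^{-1}\bar f$. For $\sigma>0$, the second vector lies in $S$ and $W(\sigma+H)\Psi(\sigma)=0$. This Galerkin orthogonality gives

$$\langle\Psi,(\sigma+H)\Psi\rangle=\langle f,(\sigma+H)^{-1}f\rangle-\langle\bar f,(\sigma+\bar H)^{-1}\bar f\rangle=4\sigma\int_0^\infty e^{-2\sigma t}D(t)\,dt.$$

The left side is at least $\sigma\|\Psi\|^2$. Put $\sigma_0=\log(1/\varepsilon)/(2T)$, and split the integral at $T$. For small $\varepsilon$,

$$\|\Psi(\sigma)\|\le\varepsilon_1:=C_T\,\varepsilon^{(1-1/T)/2}\qquad(\sigma\ge\sigma_0).$$

The function $z\mapsto\Psi(\sigma_0/z)$ extends holomorphically through zero. It has norm at most $2$ on $|z|\le\sigma_0/2$, and at most $\varepsilon_1$ on $[0,1]$. Apply (20) on the unit disc with $\rho=\sigma_0/2$. Since $\sigma_0\to\infty$, we obtain $\|\Psi\|\le63\,\varepsilon_1^{1-o(1)}$ on the circle $|\sigma|=\sigma_0$.

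For a schedule of budget at most one, $u_N=P(H)f$ and $\bar u_N=P(\bar H)\bar f$, where

$$P(z)=\sum_i\eta_i\prod_{j>i}(1-\eta_jz),\qquad|P(z)|\le e^{|z|}.$$

Cauchy's formula now yields

$$E_S(\eta)=\Big\|\frac1{2\pi i}\oint_{|\sigma|=\sigma_0}P(-\sigma)\Psi(\sigma)\,d\sigma\Big\|\le63\,\sigma_0e^{\sigma_0}\varepsilon_1^{1-o(1)}=\varepsilon^{1/2-1/T-o(1)}.$$

The estimate is uniform in the dimension, the loss, the subspace and the schedule. Since $T$ is arbitrary, the upper bound follows.

For the lower bound, take $d=1$, $S=\{0\}$ and $F(x)=x^2/2-\sqrt{2\varepsilon}\,x$, with $\varepsilon\le1/2$. Every response lies in $[0,\varepsilon]$. One step of size one has error $\sqrt{2\varepsilon}$. $\square$
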